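# How Long Before the Agent Notices? The Simulation Horizon of KNN Calibration Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-nearest-neighbor (KNN) calibration model lets a reinforcement learning agent learn inside a log of data, so that its hyperparameters can be chosen offline. A long run necessarily replays logged transitions. We ask how long this goes unnoticed when $k\ge2$ is fixed and the agent sees states through tile coding. For noisy environments, uniformly sampled neighbors, and $n$ transitions per tile and action, we show that the answer is $n^{\beta+o(1)}$ steps, and we give a formula for $\beta$. The exponent always exceeds the birthday exponent $1/2$. It equals $1$, the best possible for any simulator, exactly when $k^2$ is at least the branching number of the environment. We derive a guarantee for hyperparameter selection, and show that past this horizon the model can select the worst setting.

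## 1 Introduction

Wang et al. (2022) proposed tuning an online learner by running it in a *calibration model* built from offline data. Their model finds the $k=3$ logged transitions nearest to the current state and action, picks one at random, and moves to its recorded outcome. The same design has since been used with millions of samples from a water treatment plant (Coblin et al., 2026).

Their simulation lemma does not cover this model. It requires a small $\ell_1$ error in the transition probabilities, and a distribution on three points has the largest possible error against any density. The difficulty is real. An agent that sees exact states meets the same state twice after about $\sqrt n$ steps, which never happens in the environment. The agents tuned by Wang et al., however, see only tiles. For how long can the model pass for the environment in front of such an agent?

Consider an environment in which each step leads to one of $q$ equally likely tiles. In $T$ steps, about $T^2q^{-l}$ pairs of windows of length $l$ agree by chance, with fluctuations of order $Tq^{-l/2}$. Replays add about $T^2k^{-l}/n$ agreements. The ratio of signal to noise is $(T/n)(\sqrt q/k)^l$, which suggests a transition at $k=\sqrt q$. We prove that this transition occurs, against all adaptive agents. In this example,

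$$\beta=1\ \text{ if } q\le k^2,\qquad \beta=\frac{\log q}{2\log(q/k)}\ \text{ if } q>k^2 .$$

Three neighbors thus imitate nine-way branching for almost $n$ steps, even though each state of the model lacks at least six of the nine outcomes. For $q=27$ the horizon drops to $n^{3/4}$.

We first define the exponent for general environments. We then prove a simulation lemma that holds up to this exponent, and apply it to hyperparameter selection. We finish with a matching failure case.

## 2 Related Problem Settings

Offline evaluation of learners was studied by Mandel et al. (2016), and extended to block MDPs by Tang et al. (2022). Their simulators use each transition at most once, and stop when the data run out. Guo et al. (2026) analyze how simulator error affects algorithm selection, with regret guarantees for Gaussian bandits. These works do not address the reuse of a fixed number of neighbors.

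Nearest-neighbor resampling goes back at least to Lall & Sharma (1996). For evaluating a fixed policy, Fonteneau et al. (2010) discard each transition after use. Giegrich et al. (2023) allow reuse, and prove consistency for a fixed horizon as $k\to\infty$. In our setting $k$ stays fixed, the policy learns, and the horizon grows with the log.

Our question also resembles indistinguishability beyond the birthday bound in cryptography, and we borrow the strategy of summing one-step divergences from Dai et al. (2017). Sharan et al. (2017) show that labeled walks on random graphs of large degree are hard to learn, whereas our graphs have constant degree. Our test uses long repeated words, a classical statistic (Arratia & Waterman, 1985). To our knowledge, the threshold and the exponent are new.

## 3 Problem Formulation

**The environment.** The state space $[0,1]^d$ is split into a finite set $\mathcal X$ of boxes, called *tiles*. For overlapping tilings, take their common refinement. There are finitely many actions, and each pair $(x,a)$ has a set of successor tiles. We assume the following.

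- For $s\in x$, the next-state density $f(\cdot\mid s,a)$ lies in $[1/C_0,C_0]$ on the successor tiles and vanishes elsewhere.
- On each tile, $f(s'\mid\cdot,a)$ is Lipschitz with constant $\mathrm{Lip}$.
- Every tile can be reached from every other, and the start density satisfies $\nu_0\le C_0$.

The sequence of tiles need not be Markov.

**The model.** For each $(x,a)$, the log has $n$ transitions $(s_j,a_j,Y_j)$ with $s_j\in x$ and $a_j=a$. We call $j$ an *index*. The sources $s_j$ are fixed, and the outcomes $Y_j\sim f(\cdot\mid s_j,a_j)$ are independent.

Let $N(s,a)$ index the $k$ sources nearest to $s$ with the same tile and action, and let $N(s)=\bigcup_aN(s,a)$. We assume these sources are within $r_n=(C_0\log n/n)^{1/d}$ of $s$. For large $C_0$, this holds with probability tending to one if sources are sampled independently from densities bounded below. It implies

$$\operatorname{vol}\{s:j\in N(s)\}\le\eta:=(2r_n)^d=O(\log n/n).\tag{1}$$

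At step $t$, the KNN model draws $I_t\in N(S_t,A_t)$ with probabilities $w_j(S_t,A_t)$, and sets $S_{t+1}=Y_{I_t}$. The weights do not depend on the outcomes, and are at most $1/\kappa$ for a constant $\kappa>1$. Uniform weights have $\kappa=k$. The distance weights of Wang et al., once normalized, have $\kappa=k-1$.

To isolate the effect of reuse, we also define the *refreshed model*. It draws $I_t$ in the same way, and then takes a new sample from $f(\cdot\mid s_{I_t},a_{I_t})$.

**Experiments.** An experiment has steps $0,\dots,T-1$. Prescribed steps, including step $0$, are *restarts*, which draw a new state from $\nu_0$. The agent is any history-dependent policy that sees only tiles and its own actions, and is independent of the log. We write $P$, $\bar P$ and $\hat P$ for the laws of its history in the environment, the refreshed model and the KNN model. The last is averaged over the outcomes.

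**The exponent.** A *word* $u=(x_0,a_0,x_1,\dots,x_l)$ is a possible sequence of tiles and actions, with length $|u|=l$. Let $p(u)$ be the probability of its tiles when its actions are played in the environment from a uniform state in $x_0$. Write $u\sim\pi$ if its actions are those of the deterministic policy $\pi$. For $\theta\in[0,1]$, define

$$Z_l(\theta)=\max_{x_0,\pi}\sum_{u\sim\pi,\ |u|=l}p(u)^\theta,\qquad \rho(\theta)=\lim_{l\to\infty}Z_l(\theta)^{1/l},$$

where the sum is over words starting at $x_0$. By Lemma 1(a) below, $Z_l$ is submultiplicative up to a constant, so the limit exists, and $\rho$ is continuous. Also $\log\rho$ is convex and $\rho(1)=1$. Set

$$\theta_\kappa=\min\{\theta\in[0,1]:\rho(\theta)\le\kappa^{2-\theta}\},\qquad \boxed{\beta(\kappa)=1-\theta_\kappa/2.}$$

Then $\beta(\kappa)>1/2$, and convexity gives $\rho(\theta)<\kappa^{2-\theta}$ for all $\theta\in(\theta_\kappa,1]$.

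The *branching number* $\rho(0)$ is the growth rate of the number of tile sequences that one policy can produce. We have $\beta(k)=1$ exactly when $k^2\ge\rho(0)$. If every pair has at most $q$ successors, then $\rho(\theta)\le q^{1-\theta}$ by concavity. The example in the introduction attains equality, so it is the worst case.

Below, $c$ and $C$ are positive constants that do not depend on $n$ or the experiment, $\asymp$ means equality up to such constants, and $n$ is large.

## 4 When is the KNN Model Faithful?

Beyond $\sqrt n$ steps, replays do occur, so we cannot simply bound their probability. We will show that their effects on the agent's predictions nearly cancel. Total variation (TV) is convex, so we may take the agent to be deterministic.

### 4.1 Probabilities of Words

It is convenient to let the environment also draw indices $I_t$, which have no effect on it. Replacing $s$ by a neighboring source changes $f$ by a factor $1+O(r_n)$. Over $O(\log n)$ steps, the law of states and indices in the refreshed model therefore has density $1+o(1)$ relative to their law in the environment.

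**Lemma 1.** *The following hold in the environment, and for $|u|=O(\log n)$ in the refreshed model.*

*(a) From any state in its first tile, $u$ has probability $\asymp p(u)$. Moreover, $p(u)\ge c^{|u|}$, and $p(uv)\asymp p(u)p(v)$ when $v$ starts where $u$ ends.*

*(b) Conditional on $u$ and on the earlier states and indices, each state after the first has density $\asymp1$ on its tile.*

*(c) Conditional on $u$, changing the law of the first state changes that of the last by at most $(1-c)^{|u|}$ in TV.*

*Proof.* Moving a state within its tile changes the next-state density by a factor of at most $C_0^2$. This gives (a) in the environment, and the comparison above transfers it. With Bayes' rule, it also gives (b). Conditional on $u$, the states form a Markov chain. By (b), two copies can be coupled with probability $c$ at each step, which gives (c). ∎

### 4.2 The Used Part of the Log is Sparse

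Fix $\varepsilon>0$, $T\le n^{1-\varepsilon}$ and $\theta\in(\theta_\kappa,1]$, and put $\alpha=2-\theta$. Choose an integer $L\asymp\log n$ such that $\kappa^{-L}$ and the bound in Lemma 1(c) at length $L$ are at most $n^{-6}$.

A step is a *replay* if its index was used before. All other steps, including restarts, are *fresh*. Let $F_t$ be the set of indices used before step $t$. Let $\mathcal G_t$ be the full history through $(S_t,A_t,I_t)$. Given $\mathcal G_t$, outcomes outside $F_t$ remain independent, with their original laws.

Let $\tau_0$ be the first step that completes $L$ consecutive replays. Let $\tau_1$ be the first step that repeats an index from the preceding $3L$ steps, with no restart in between.

A *path* $\gamma$ is a sequence of at most $3L$ distinct indices, all used before $\tau_0$, such that $j_{i+1}\in N(Y_{j_i})$. It spells a word with one step per index, and we set

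$$\omega(\gamma)=\kappa^{-\alpha|\gamma|}\,p(\gamma)^{1-\alpha}.$$

**Lemma 2.** *For any constant $C_1\ge5$, there are $K=(\log n)^{O(1)}$ and an event $E$ with $\Pr(E^c)\le n^{-C_1}$ such that:*

*(a) on $E$, each index lies on at most $K$ paths;*

*(b) $\Pr(\tau_0\wedge\tau_1<T)\le CKT\eta$;*

*(c) $\mathbb E\big[1_E\sum_\gamma\omega(\gamma)\big]\le CKT$.*

*Proof.* List the states produced by fresh steps as $V_1,V_2,\dots$, and pad the list to length $T$ with independent uniform points. Each $V_m$ has density at most $C_0$, given the history up to the creation of $V_{m-1}$.

Vertices $m\ne m'$ *collide* if $N(V_m)\cap N(V_{m'})\neq\emptyset$. Let $\operatorname{dist}$ be the distance in the graph on $\{1,\dots,T\}$ that joins consecutive integers and colliding pairs. For a large constant integer $R$, put $D_0=(3L)^{2R}$ and $D=6RLD_0$.

*Collisions are locally rare.* A *witness* at $v$ is a list of pairs built as follows. Start with $U=\{v\}$. Repeatedly add to $U$ a pair that is not contained in $U$ and has a member within integer distance $D$ of $U$. The witness is *present* if all its pairs collide.

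There are at most $T(CDT)^r$ witnesses with $r\le R$ pairs. For each, the configurations of $(V_m)_{m\in U}$ that make it present have volume at most $(C\eta)^r$. To see this, integrate out one new vertex per pair, last pair first, using (1). Let $E$ be the event that no witness with $R$ pairs is present. Then $\Pr(E^c)\le CT(CDT\eta)^R\le n^{-C_1}$ for large $R$.

On $E$, every $v$ has a maximal present witness, with $|U|<2R$. By maximality, any colliding pair with a member within integer distance $D$ of $U$ is contained in $U$. Following a shortest route from $v$ gives:

> (★) Every vertex with $\operatorname{dist}(v,\cdot)\le D$ is within integer distance $D$ of $U$. If it collides with any vertex, it belongs to $U$.

*Replays stay local.* Work on $E$, with vertices created before $\tau_0$. If $m$ was not created by a restart, let $j_m$ be its index, and let $\operatorname{par}(m)<m$ be the vertex from which $j_m$ was first drawn. Put $e(m)=\operatorname{dist}(m-1,\operatorname{par}(m))$.

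Draw an arrow $y\to m$ when $j_m\in N(V_y)$. Then $y$ equals or collides with $\operatorname{par}(m)$, so both $m-1$ and $m$ are within distance $e(m)+2$ of $y$.

Suppose $m-1$ collides with nothing. A replay from $m-1$ to some $z\le m-1$ would make it collide with $\operatorname{par}(z)$. Hence:

> (★★) If $m-1$ collides with nothing, then $m$ is created by the very next step, $e(m)=0$, and the only arrow into $m$ comes from $m-1$.

We claim that $e(m)<D_0$ for all $m$. Suppose $m$ is the first exception. The model travels from $m-1$ to $\operatorname{par}(m)$ along fewer than $L$ arrows, whose heads $z$ are smaller than $m$. Thus $e(m)\le\sum_z(e(z)+2)$. Some head therefore has $e(z)\ge(3L)^{2R-1}$. Since $m$ is the first exception, also $\operatorname{dist}(m-1,z-1)\le2LD_0$.

Repeat this argument from $z$, lowering the power of $3L$ each time. We obtain $2R+1$ distinct vertices with $e\ge1$. Their integer predecessors are within distance $D$ of $m-1$, and each has a collision by (★★). This contradicts (★).

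*Part (a).* Let $v$ be a vertex of a path, and take a maximal present witness at $v$. Arrows span distance at most $2D_0$. All vertices of the path, and their integer predecessors, are therefore within distance $D$ of $v$.

By (★) and (★★), every arrow of the path has the form $m-1\to m$, unless $m-1\in U$. So the path is a concatenation of at most $2R$ integer intervals, inside a set of at most $2R(2D+1)$ integers determined by $U$. Call such sequences of distinct vertices the *candidates* of the witness. There are at most $K=(\log n)^{O(1)}$ of them.

*Part (b).* If $\tau_0<\tau_1$, the model follows a path of $L$ previously used indices. At the first of these steps, the available paths are known. On $E$ there are at most $K$ of them, and each is followed with probability at most $\kappa^{1-L}$.

If $\tau_1\le\tau_0$, the indices between the two uses form a cycle. Let $t$ be the step that reveals its last unknown outcome. Then $N(Y_{I_t})$ contains the start of a path ending at $I_t$. These paths are $\mathcal G_t$-measurable. When there are at most $K$ of them, this event has conditional probability at most $C_0K\eta$. Sum both bounds over steps and add $\Pr(E^c)$.

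*Part (c).* For an integer interval $(m,m+l]$, define $\zeta$ as follows. If the $l$ steps after the creation of $V_m$ are fresh, are not restarts, and spell $u$, set $\zeta=\kappa^{-\alpha l}p(u)^{1-\alpha}$. Otherwise set $\zeta=0$. By Lemma 1(a) and $\rho(\theta)<\kappa^\alpha$,

$$\mathbb E[\zeta\mid\text{history up to }V_m]\le C\kappa^{-\alpha l}Z_l(\theta)\le C.\tag{2}$$

Fix a witness with $r<R$ pairs and one of its candidates. Delete the candidate's first vertex, and each $m$ with $m\in U$ or $m-1\in U$. This deletes fewer than $4R$ vertices and leaves at most $4R$ disjoint intervals, all avoiding $U$.

Suppose $E$ holds, the candidate is a path $\gamma$, and the witness is a maximal present witness at its first vertex. Then (★★) and Lemma 1(a) give $\omega(\gamma)\le C\prod\zeta$, with one factor per interval.

Now integrate out the intervals and the vertices of $U$, from last to first. Each interval contributes a factor $C$ by (2), and each vertex has bounded conditional density. Hence $\mathbb E[1_{\text{present}}\prod\zeta]\le C(C\eta)^r$. Summing over witnesses and candidates gives $CKT\sum_{r<R}(CDT\eta)^r\le CKT$. ∎

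### 4.3 A Simulation Lemma for a Fixed Number of Neighbors

**Theorem 1.** *Fix $\varepsilon>0$ and $\theta\in(\theta_\kappa,1]$. Every experiment of length $T\le n^{1-\varepsilon}$ satisfies*

$$\mathrm{TV}(\hat P,\bar P)^2\le(\log n)^{C}\Big(\frac Tn+\frac{T^2}{n^{2-\theta}}\Big),\qquad \mathrm{TV}(\bar P,P)^2\le C\,\mathrm{Lip}^2\,T\Big(\frac{\log n}{n}\Big)^{2/d}.$$

*Proof.* Each refreshed transition has KL divergence at most $C_0\mathrm{Lip}^2r_n^2$ from the true one. The chain rule and Pinsker's inequality give the second bound. We prove the first in three steps.

*Step 1: a martingale of predictions.* Let $\nu$ range over $\nu_0$ and the densities $f(\cdot\mid s_j,a_j)$. Let $u$ range over words of length at most $2L$ whose first tile has positive $\nu$-mass.

Let $\bar p_\nu(u)$ be the probability that the refreshed model, started from $\nu$ and given the actions of $u$, produces the tiles of $u$. Let $Q(\nu,u)$ be the probability, given the log, that a separate run of the KNN model does so using distinct indices. Set

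$$Q_t=\mathbb E[Q\mid\mathcal G_t],\qquad M_t=Q_t-Q_0 .$$

The difference $\bar p_\nu-Q_0$ counts refreshed runs that repeat an index. It is nonnegative, and by (1), for every $l$ and $\pi$,

$$\sum_{u\sim\pi,\ |u|=l}\big(\bar p_\nu(u)-Q_0(\nu,u)\big)\le CL^2\eta.\tag{3}$$

We measure $M_t$ in the norm

$$\|g\|^\alpha=\max_{\nu,l,\pi}\sum_{u\sim\pi,\ |u|=l}\bar p_\nu(u)^{1-\alpha}\,|g(\nu,u)|^\alpha .$$

The maximum over $\pi$ allows the agent to exploit whatever it has seen. Both the number of coordinates and the coefficients are at most $n^C$.

Expand $Q_{t+1}$ as a sum over sequences of distinct indices. If step $t$ is fresh and not a restart, let $W_t$ be the part from sequences containing $I_t$. Otherwise let $W_t=0$. The remaining terms do not change at step $t$, so

$$M_{t+1}-M_t=W_t-\mathbb E[W_t\mid\mathcal G_t].$$

*Step 2: the martingale is small.* Let $t<\tau_0$. Split each sequence in $W_t$ into maximal blocks of indices in $F_{t+1}$, which are paths, and the stretches around them. Fix the paths $\gamma_1,\dots,\gamma_r$ and their positions, and sum over the other indices.

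The outcomes in a stretch are unrevealed. By Lemma 1, a stretch spelling $v$ has mass at most $Cp(v)$, and leaves its final state with density at most $Cp(v)$. This includes the initial stretch, which may have length zero. By (1), entering and following the next path contributes at most $\eta\kappa^{-|\gamma_i|}$. Comparing with $\bar p_\nu(u)$ through Lemma 1(a), the total is at most

$$\bar p_\nu(u)\prod_{i=1}^r\frac{C\eta\kappa^{-|\gamma_i|}}{p(\gamma_i)}\,1\{u\text{ spells }\gamma_i\text{ at its position}\}.$$

Under any policy in the refreshed model, all these indicators equal one with probability at most $\prod_iCp(\gamma_i)$. The displayed function therefore has norm at most $\prod_ib(\gamma_i)$, where $b(\gamma)=C_2\eta\,\omega(\gamma)^{1/\alpha}$ for a constant $C_2$.

Put $B_t=\sum_{\gamma\subset F_t}b(\gamma)$. The path containing $I_t$ has at most $2L$ positions. Every other position starts at most one path, which lies in $F_t$. So, whenever $W_t\ne0$,

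$$\|W_t\|\le2L(1+B_t)^{2L}\sum_{I_t\in\gamma\subset F_{t+1}}b(\gamma).\tag{4}$$

Let $\tau$ be the minimum of $\tau_0$, $\tau_1$ and the first $t$ with $B_t>1/L$. Since $\omega^{1/\alpha}\le1+\omega$, Lemma 2 and Markov's inequality give

$$\Pr(\tau<T)\le CKLT\eta.\tag{5}$$

On $E$, the sum in (4) has at most $K$ terms. Each path occurs for only one fresh step, the one that completes it. Off $E$ we use $\|W_t\|^\alpha\le n^C$ and take $C_1$ large. Hölder's inequality and Lemma 2(c) give

$$\mathbb E\sum_{t<\tau}\|W_t\|^\alpha\le CL^2K^2T\eta^\alpha.$$

By Lemma 4 in the appendix, for every stopping time $\sigma$ with $\sigma\wedge\tau\le T$,

$$\mathbb E\|M_{\sigma\wedge\tau}\|^\alpha\le(\log n)^CT\eta^\alpha.\tag{6}$$

*Step 3: predicting the next tile.* Let $\tilde P$ be the law obtained by switching to refreshed outcomes from step $\tau$ onward. Then $\mathrm{TV}(\hat P,\tilde P)\le\Pr(\tau<T)$.

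Write $H^2(q,q')=\sum(\sqrt q-\sqrt{q'})^2$. Let $h_t$ be $H^2$ between the laws of the tile of $S_{t+1}$ under $\tilde P$ and $\bar P$, given the observed history. At restarts, $h_t=0$.

Fix any other $t$. If a restart occurs in $[t-2L,t-1]$, let $\sigma$ be the last one. Otherwise let $\sigma$ be the first fresh step from $t-2L$ onward. In this second case, $\sigma\wedge\tau<t-L$ by the definition of $\tau_0$. Since $H^2$ is convex, we may bound $\mathbb Eh_t$ by conditioning the prediction of $\tilde P$ on $\mathcal G_{\sigma\wedge\tau}$ as well.

If $\tau\le\sigma$, the refreshed model has been running since a restart or for at least $L$ steps. By Lemma 1(c), the two predictions are within $n^{-6}$ in TV.

If $\sigma<\tau$, condition on $\mathcal G_\sigma$. Let $\nu$ be the density of $S_{\sigma+1}$, and let $q$ be the law of the word from $S_{\sigma+1}$ to $S_{t+1}$. Sums below run over words of this length that follow the agent's policy.

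When $\tau>t$, steps $\sigma,\dots,t$ use distinct indices. Thus $\Pr(u,\tau>t\mid\mathcal G_\sigma)$ is at most both $q(u)$ and $Q_\sigma(\nu,u)$. Each of these has total mass at most one, so

$$\sum_u|q(u)-Q_\sigma(\nu,u)|\le2\Pr(\tau\le t\mid\mathcal G_\sigma).$$

Compare both $q$ and $\bar p_\nu$ with the nonnegative function $\bar p_\nu+M_\sigma=Q_\sigma+(\bar p_\nu-Q_0)$. Using (3), $(\sqrt y-\sqrt{y'})^2\le|y-y'|$ and $(\sqrt y-1)^2\le|y-1|^\alpha$, we obtain

$$H^2(q,\bar p_\nu)\le4\Pr(\tau\le t\mid\mathcal G_\sigma)+CL^2\eta+2\|M_\sigma\|^\alpha.$$

Let $q'$ follow $q$ up to the last tile, and draw that tile from the conditional law under $\bar p_\nu$. The expected $H^2$ between the two last-tile predictions is $H^2(q,q')$. This is at most $4H^2(q,\bar p_\nu)$, by the triangle inequality and $H^2(q',\bar p_\nu)\le H^2(q,\bar p_\nu)$.

The prediction of $\bar p_\nu$ equals that of $\bar P$ if $\sigma$ is a restart, and is within $n^{-6}$ of it otherwise, by Lemma 1(c). With (6), this gives

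$$\mathbb Eh_t\le C\Pr(t-2L<\tau\le t)+(\log n)^C(\eta+T\eta^\alpha).$$

Sum over $t$, use (5), and apply Lemma 3 in the appendix. ∎

Theorem 1 says that reuse is invisible for $n^{\beta(\kappa)-\varepsilon}$ steps, in every dimension. The second bound is the usual bias from using a nearby source. It does not reduce the exponent if $d\le2$ or $\mathrm{Lip}=0$.

### 4.4 Selecting Hyperparameters

Theorem 1 averages over logs, but a practitioner has only one. Suppose rewards lie in $[0,1]$ and depend on tiles and actions. Let $\mathrm{Perf}(\lambda)$ be the expected $T$-step return of setting $\lambda$ in the environment, for $\lambda$ in a finite set $\Lambda$ chosen independently of the log. Let $\tilde\lambda$ maximize the average return over $n_{\rm runs}$ runs in the KNN model.

Put $\beta_0=\beta(\kappa)$ if $\mathrm{Lip}=0$, and $\beta_0=\min\{\beta(\kappa),2/d\}$ otherwise.

**Theorem 2.** *If $T\le n^{\beta_0-\varepsilon}$, then*

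$$\mathbb E\Big[\max_{\lambda\in\Lambda}\mathrm{Perf}(\lambda)-\mathrm{Perf}(\tilde\lambda)\Big]\le2T\sqrt{|\Lambda|\Big(n^{-\varepsilon/3}+\frac1{4n_{\rm runs}}\Big)}.$$

*Proof.* Run $\lambda$ twice from scratch on the same log, with returns $G_1,G_2$. This is one experiment of length $2T$. Theorem 1 with $\theta=\min\{1,\theta_\kappa+\varepsilon\}$ gives $\mathrm{TV}(\hat P,P)\le n^{-\varepsilon/3}$.

The product $(G_1-\mathrm{Perf}(\lambda))(G_2-\mathrm{Perf}(\lambda))$ ranges over an interval of length at most $T^2$. Under $P$ its mean is zero. Under $\hat P$ the runs are independent given the log, so its mean is $\mathbb E(\mathbb E[G_1\mid\text{log}]-\mathrm{Perf}(\lambda))^2$. This is therefore at most $T^2n^{-\varepsilon/3}$.

Averaging finitely many runs adds variance at most $T^2/(4n_{\rm runs})$. The selection loss is at most twice the largest estimation error. Bound the largest squared error by the sum over $\Lambda$, and apply Jensen's inequality. ∎

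Only the length of a single run is restricted. The sweep as a whole may reuse the log arbitrarily often.

## 5 A Failure Case

We now show that the exponent cannot be improved. The agent looks for a repeated word, among words that are rare in the environment but comparatively easy to replay.

**Theorem 3.** *Suppose $\beta(k)<1$, and fix $\varepsilon>0$. For any weights as in Section 3, there is an agent that runs for at most $n^{\beta(k)+\varepsilon}$ steps, with no restart after step $0$, and raises an alarm with probability $1-o(1)$ in the KNN model. In the environment and in the refreshed model, it does so with probability $o(1)$.*

*Proof.* Choose $\theta\in(0,\theta_k)$ and $\delta>0$ with $(1+\delta)(1-\theta/2)<\min\{1,\beta(k)+\varepsilon\}$. Then $\rho(\theta)>k^{2-\theta}$. Put $z_*=n^{1+\delta}$.

*Choosing the words.* Define $z(u)=k^{-|u|}/p(u)$ and

$$g(u)=p(u)^\theta k^{-(2-\theta)|u|}=p(u)\,k^{-|u|}z(u)^{1-\theta}=p(u)^2z(u)^{2-\theta}.$$

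Call $u$ *critical* if $z(u)\ge z_*$ and no proper prefix has this property. By Lemma 1(a), critical words have $z(u)\asymp z_*$. Let $\phi_i$ be the largest total $g$-weight of critical words of length $i$, over start tiles and policies. Then $\phi_i\le Cz_*k^{-i}$.

Let $y_l=k^{-(2-\theta)l}Z_l(\theta)$, which tends to infinity. Words of length $l$ with no critical prefix have total weight at most $z_*$. Splitting the other words at their critical prefix gives

$$y_l\le z_*+C_3\sum_{i=1}^l\phi_i\,y_{l-i}.$$

If $C_3\sum_i\phi_i\le1/2$, induction would give $y_l\le2z_*$ for every $l$. Hence $\sum_i\phi_i\ge c$, and some $l=O(\log n)$ has $\phi_l\ge c/\log n$.

We obtain a tile $x_*$, a policy $\pi$, and a set $\mathcal W$ of words $u\sim\pi$ of length $l$ starting at $x_*$, such that

$$p(u)\asymp p_*:=k^{-l}/z_*,\qquad \frac{c\,z_*^{\theta-2}}{\log n}\le|\mathcal W|p_*^2\le\frac C{z_*}.$$

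The last inequality uses $\sum_{u\in\mathcal W}p(u)\le1$. It allows us to choose an integer $m$ with

$$m^2|\mathcal W|p_*^2\asymp n^{-\delta/2}.\tag{7}$$

*The agent.* It performs $2m$ trials. In each trial it does the following.

1. It plays a fixed action for $L$ steps.
2. It plays the actions of a fixed word, of length between $1$ and $|\mathcal X|$, from its current tile to $x_*$.
3. If it arrives at $x_*$, it follows $\pi$ for $l$ steps, and records the resulting word if it lies in $\mathcal W$.

It raises the alarm if it records the same word twice. The total length is $T=O(m\log n)\le z_*^{1-\theta/2}$, as required.

In the environment and the refreshed model, a trial records a given word with conditional probability at most $Cp_*$. By (7), the alarm has probability $o(1)$.

*Paths are stored.* Now consider the KNN model. By Lemma 2(b), with probability $1-o(1)$ every trial has a fresh step among its first $L$. In each trial, condition on $\mathcal G_t$ at the first such step. We count trials without one as successes in both bounds below, which changes probabilities by $o(1)$.

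Call a trial a *deposit* if it records a word using fresh indices $\gamma=(j_1,\dots,j_l)$ with

$$\mu(\gamma):=\int w_{j_1}(s,a_{j_1})\,ds\ \prod_{i=2}^lw_{j_i}(Y_{j_{i-1}},a_{j_i})\ \ge\ c\,k^{-l}/n .$$

We claim that a deposit has conditional probability at least $c|\mathcal W|p_*$. Until an index is reused, the trial can be coupled with the refreshed model. By Section 4.1, we may then compute in the environment, at the cost of a factor $1+o(1)$.

There, a word is recorded with probability at least $c|\mathcal W|p_*$. Condition on the tiles of such a trial. By Lemma 1(b) and (1), an index is reused with probability $O(T\eta\log n)=o(1)$. Each of the $n$ possible values $j$ of $j_1$ has probability at most $C\int w_j$. Given the states, the indices are independent, and each later one has $\mathbb E[1/w]\le k$. So $\mathbb E[1/\mu(\gamma)]\le Cnk^{l-1}$, and Markov's inequality proves the claim.

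By (7) and $m\le n$, we have $m|\mathcal W|p_*\ge cn^{\delta/2}$. Comparison with a binomial shows that the first $m$ trials make at least $cm|\mathcal W|p_*$ deposits, with probability $1-o(1)$.

*A stored path is replayed.* With probability at least $c$, a later trial follows its word toward $x_*$ up to the last step, and that step is fresh. Its outcome then has density at least $1/C_0$ on $x_*$.

The trial therefore retraces any given deposit $\gamma$ with probability at least $c\mu(\gamma)$, since $\pi$ repeats its actions when it sees the same tiles. These events are disjoint for different deposits. Each of the last $m$ trials thus raises the alarm with conditional probability at least

$$c\,m|\mathcal W|p_*\,k^{-l}/n=c\,m|\mathcal W|p_*^2\,n^{\delta}\ge c\,n^{\delta/2}/m.$$

The probability that none does tends to zero. ∎

With uniform weights, Theorems 1 and 3 match. No weighting of $k$ neighbors has a better exponent. For the weights of Wang et al. with $k\ge3$, the reuse exponent lies between $\beta(k-1)$ and $\beta(k)$.

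Detection can ruin selection. Suppose there are at least two actions, only action $a_0$ earns reward $1$, and $T\ge n^{\beta(k)+2\varepsilon}$. Let two hyperparameter settings both run the test. Afterward, the first plays $a_0$ exactly when there was no alarm, and the second exactly when there was one. With probability tending to one, the model selects the second, which loses $(1-o(1))T$ in deployment.

Finally, no method of building a simulator can guarantee an exponent above $1$. Suppose $T/n\to\infty$ and some pair $(x,a)$ has two successors. Move probability $\Delta$ from one to the other, where $T^{-1/2}\ll\Delta\ll n^{-1/2}$. The law of the log changes by $O(n\Delta^2)=o(1)$ in KL divergence. An experiment that repeatedly restarts and heads for $(x,a)$ gets order $T$ independent samples, and detects the change. Any simulator therefore fails on one of the two environments.

## 6 Conclusion

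We determined how long reuse of the log stays hidden from tile-coded learners in a uniformly weighted KNN calibration model. A nearly linear horizon requires only that $k$ reach the square root of the branching number. Below that threshold, the horizon is $n^{1-\theta/2+o(1)}$, where $\rho(\theta)=k^{2-\theta}$.

The results are asymptotic and concern the worst-case agent, so a particular Sarsa agent may be simulated well for much longer. They assume noisy transitions, independent logged outcomes, a known start distribution, and a fixed metric that does not match across tiles. We have not determined the exact exponent for distance weights, nor whether the bias bound is tight for $d\ge3$. Logs made of trajectories and learned metrics also remain open.

## A Two Auxiliary Inequalities

The first is a form of Hellinger subadditivity (see Jayram, 2009). The second combines symmetrization with the method of mixtures (de la Peña et al., 2004).

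**Lemma 3.** *In the notation of Step 3, $\mathrm{TV}(\tilde P,\bar P)^2\le8\,\mathbb E_{\tilde P}\sum_th_t$.*

*Proof.* Let $\xi_t$ be the square root of the likelihood ratio $\bar P/\tilde P$ after $t$ steps. Under $\tilde P$, we have $\mathbb E[\xi_{t+1}\mid\text{past}]=\xi_t(1-h_t/2)$. Let $\xi$ be its value when it first reaches $2$ or more, or at $T$ if it never does. Since $\mathbb E\xi^2\le1$,

$$\mathbb E(1-\xi)^2\le2-2\mathbb E\xi\le2\,\mathbb E\sum_th_t.$$

Finally, $\mathrm{TV}(\tilde P,\bar P)=\mathbb E(1-\xi_T^2)_+\le2\,\mathbb E|1-\xi|$. ∎

**Lemma 4.** *Let $1\le\alpha\le2$ and $T\le n$. Let $\|g\|^\alpha$ be a maximum of sums $\sum_uc(u)|g(u)|^\alpha$, with at most $n^C$ coordinates and coefficients in $[0,n^C]$. If $W_t$ is $\mathcal G_{t+1}$-measurable with coordinates in $[0,1]$, then*

$$\mathbb E\Big\|\sum_{t<T}\big(W_t-\mathbb E[W_t\mid\mathcal G_t]\big)\Big\|^\alpha\le C'\log n\sum_{t<T}\mathbb E\|W_t\|^\alpha+n^{-5}.$$

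*Proof.* Using independent extra randomness, draw $W_t'$ from the law of $W_t$ given $\mathcal G_t$. Put $d_t=W_t-W_t'$, $X=\sum_td_t$ and $v(u)=\sum_td_t(u)^2$. By Jensen's inequality, it suffices to bound $\mathbb E\|X\|^\alpha$.

Each $d_t$ is symmetric given $\mathcal G_t$ and the earlier copies. Since $\cosh x\le e^{x^2/2}$, we have $\mathbb E\exp(\lambda X(u)-\lambda^2v(u)/2)\le1$ for every real $\lambda$. Averaging over $\lambda\sim\mathcal N(0,y^{-2})$ gives

$$\mathbb E\left[\frac y{\sqrt{v(u)+y^2}}\exp\Big(\frac{X(u)^2}{2(v(u)+y^2)}\Big)\right]\le1.$$

Take $y=n^{-A}$ for a large constant $A$. Since $v(u)\le n$, Markov's inequality and a union bound show that, with probability at least $1-n^{-A}$, every $u$ satisfies $X(u)^2\le C'(v(u)+y^2)\log n$. Because $\alpha\le2$, on this event

$$\|X\|^\alpha\le C'\log n\Big(\sum_t\|d_t\|^\alpha+n^{2C}y\Big).$$

Otherwise $\|X\|^\alpha\le n^{2C+2}$. Use $\mathbb E\|d_t\|^\alpha\le4\,\mathbb E\|W_t\|^\alpha$ and take $A$ large. ∎
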